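# Fluctuations of the Number of Critical Points of Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint limit law of the numbers of critical points of each index of an infinitely wide random neural network on $\mathbb S^d$ as the depth grows. We assume no more regularity than was previously used to compute their means. In the low-disorder regime the counts converge to non-constant random variables. In the sparse and high-disorder regimes they satisfy a law of large numbers, and we find their variance asymptotics and limiting distributions. The fluctuations are Gaussian if $d\le d_*$ and non-Gaussian if $d>d_*$, for an explicit critical dimension $d_*$. In the sparse regime $d_*=8$ for every admissible activation. We also find the limit of the normalized number of critical points above a threshold, which is in general random.

**Keywords:** Random neural networks, critical points, Kac–Rice formula, Wiener chaos, branching processes.

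**MSC codes:** 60G60, 60F05, 60J80, 68T07.

## 1. Introduction

Deep networks are used throughout science and technology, and it is natural to ask how depth shapes the functions they represent. Random initialization gives a setting in which this question has precise answers. As the widths grow, a fully connected network converges to a Gaussian field [19, 17]. For normalized inputs one is led to an isotropic field $T_L$ on $\mathbb S^d$, whose covariance is the $L$-th iterate of a kernel $\kappa$.

Di Lillo, Marinucci, Salvi and Vigogna studied the spectrum and the level sets of $T_L$ [12, 13]. They distinguished the low-disorder, sparse and high-disorder regimes, in which $m=\kappa'(1)$ is smaller than, equal to, or larger than one. Di Lillo [10] then considered kernels with Covariance Regularity Index (CRI) above two. The main theorem of [10] says that the expected number of critical points of a given index converges, grows like $L^{d/2}$, or grows like $m^{Ld/2}$ in these three regimes. A second theorem treats the expected number above a threshold.

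We strengthen both theorems to limit theorems for the random counts. The mean turns out to describe a typical network exactly when $m\ge1$. The fluctuations have a further transition, in the input dimension, which the mean does not detect (Table 1). Above a threshold, the mean can be unrepresentative even when it diverges: in the sparse regime, either nearly all critical points exceed a given level or nearly none do.

**Table 1.** Informal version of Theorem 3.3. Here $q$ is the smallest fixed point of $\kappa$ in $[0,1]$, and $d_*=4-4\log\kappa'(q)/\log m$ when $m>1$.

| Regime | Dimension | Order of the variance | Limit law |
|---|---|---|---|
| $m<1$ | any | $1$ | integer-valued |
| $m=1$ | $d\le7$ | $L^{d/2}$ | Gaussian |
| $m=1$ | $d=8$ | $L^4\log L$ | Gaussian |
| $m=1$ | $d\ge9$ | $L^{d-4}$ | second Wiener chaos |
| $m>1$ | $d<d_*$ | $m^{Ld/2}$ | Gaussian |
| $m>1$ | $d=d_*$ | $Lm^{Ld/2}$ | Gaussian |
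| $m>1$ | $d>d_*$ | $m^{L(d-2)}\kappa'(q)^{2L}$ | second Wiener chaos |

The closest work on fluctuations is by Di Lillo, Maini and Marinucci [11]. They study $\int\varphi(\widehat T_L(x))\,dx$, where $\widehat T_L$ is a normalization of $T_L$ and $\varphi$ is square integrable. They obtain a limiting field when $m<1$, and otherwise a Gaussian/non-Gaussian transition governed by the fixed points of $\kappa$. Our transition has the same origin, and both are analogues of the classical one in [8, 14]. Critical point counts are not covered by [11], since they involve two derivatives of the field and a Dirac mass in the gradient.

For a fixed stationary field on growing Euclidean domains, central limit theorems for critical points were proved in [15, 20, 5, 16]. See [1] for an approach through cumulants. We follow the chaos strategy of Estrade and León [15]. In our setting the field changes with $L$, it need not have three derivatives, and the limiting gradient covariance need not be square integrable.

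Section 2 fixes the background and Section 3 states the results. The theorems are proved in Section 4, and Section 5 contains examples. Appendices A and B establish the kernel estimates and the local limits.

## 2. Background and notation

### 2.1. Random neural networks

Fix $d\ge2$ and let $\omega_d$ be the volume of $\mathbb S^d$. We use the model of [10]. An activation $\sigma$ and a bias variance $\Lambda_b\in[0,1)$ determine the kernel

$$\kappa(s)=\Lambda_b+(1-\Lambda_b)\frac{\mathbb E[\sigma(\zeta_1)\sigma(s\zeta_1+\sqrt{1-s^2}\,\zeta_2)]}{\mathbb E[\sigma(\zeta_1)^2]}=\sum_{k\ge0}p_ks^k,$$

where $\zeta_1,\zeta_2$ are independent standard Gaussians. The Hermite expansion of $\sigma$ gives $p_k\ge0$ and $\sum p_k=1$. Let $\kappa_L$ be the $L$-th iterate of $\kappa$. The network of depth $L$ is the centered Gaussian field $T_L$ with covariance $\kappa_L(\langle x,y\rangle)$.

Write $m=\kappa'(1)$ and $v=\kappa''(1)$, and assume $0<v<\infty$. The chain rule gives $\kappa_L'(1)=m^L$ and

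$$n=n_L:=\frac{\kappa_L''(1)}{\kappa_L'(1)}=\frac vm(1+m+\dots+m^{L-1}).$$

Thus $n$ converges if $m<1$, and $n=vL$ if $m=1$. If $m>1$, then $n\sim\lambda m^L$ with $\lambda:=v/(m(m-1))$.

### 2.2. Branching processes

Following Liang and Tran-Bach [18], we view $\kappa_L$ as the generating function of the $L$-th generation $Z_L$ of a Galton–Watson process with offspring law $(p_k)$.

Let $(P_k)_{k\ge0}$ be independent Kostlan polynomials, that is, centered Gaussian fields with covariances $\langle x,y\rangle^k$. In particular, $P_0$ is a standard Gaussian constant. We realize all depths on one probability space by

$$T_L=\sqrt{\kappa_L(0)}\,P_0+\sqrt{m^L/n}\,X_L,\qquad X_L:=\sum_{k\ge1}\sqrt{\pi_{L,k}}\,P_k,\qquad \pi_{L,k}:=\frac n{m^L}\mathbb P(Z_L=k).\tag{2.1}$$

Let $q$ be the extinction probability. We use two classical facts [4, Chapter I].

- If $m=1$, then $\mathbb P(Z_L>0)\sim2/(vL)$. Conditionally on $Z_L>0$, the variable $Z_L/(vL)$ converges in law to an exponential variable of mean $1/2$.
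- If $m>1$, then $Z_L/m^L\to W$ almost surely and in $L^2$, with $\mathbb P(W=0)=q$. Moreover $\kappa'(q)<1$, and $\kappa_L(s)\to q$ at least geometrically fast for $s\in[0,1)$.

Hence, for $m\ge1$, the finite measures $\nu_L:=\sum_{k\ge1}\pi_{L,k}\delta_{k/n}$ converge weakly on $[0,\infty)$ to

$$\nu(dy)=\begin{cases}4e^{-2y}\,dy,&m=1,\\ \lambda\,\mathbb P(W/\lambda\in dy,\ W>0),&m>1.\end{cases}$$

We denote by $F$ the centered stationary Gaussian field on $\mathbb R^d$ with

$$\mathbb E[F(\xi)F(\xi')]=\int e^{-y|\xi-\xi'|^2/2}\,\nu(dy).\tag{2.2}$$

### 2.3. Critical points and the Kac–Rice formula

Let $\mathcal C_i(T)$ be the number of critical points of $T$ of index $i$, and let $\mathcal C_i(T,u)$ count those where $T\ge u$. Put $\mathbf C(T)=(\mathcal C_0(T),\dots,\mathcal C_d(T))$.

Let $T$ be a Gaussian field with $C^2$ paths whose gradient is nondegenerate at each point. Then $T$ is almost surely a Morse function [3, Proposition 2.1]. Let $\boldsymbol\zeta$ be a vector jointly Gaussian with $T$, and let $\Psi\ge0$ be lower semicontinuous. For a Borel set $B$,

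$$\mathbb E\sum_{x\in B,\ \nabla T(x)=0}\Psi(T(x),\nabla^2T(x),\boldsymbol\zeta)=\int_B\mathbb E\big[|\det\nabla^2T(x)|\,\Psi\,\big|\,\nabla T(x)=0\big]\,p_{\nabla T(x)}(0)\,dx,\tag{2.3}$$

where $p$ denotes the density. If the gradients at any two distinct points of $B$ are jointly nondegenerate, the second factorial moment of the number of critical points in $B$ is

$$\iint_{B^2}\mathbb E\big[|\det\nabla^2T(x)\det\nabla^2T(y)|\,\big|\,\nabla T(x)=\nabla T(y)=0\big]\,p_{\nabla T(x),\nabla T(y)}(0,0)\,dx\,dy.\tag{2.4}$$

These are [7, Theorems 6.2–6.4], with monotone convergence in $\Psi$.

In an orthonormal frame, set

$$U=\frac{\nabla T_L}{\sqrt{\kappa_L'(1)}},\qquad H=\frac{\nabla^2T_L}{\sqrt{\kappa_L''(1)}},\qquad J=(U,H).$$

Differentiating the covariance shows that $U(x)$ is standard Gaussian and independent of $H(x)$, and that

$$\mathbb E[H_{ij}H_{kl}]=(1+n^{-1})\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk};\tag{2.5}$$

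see [9, Lemma 4.1]. Let $H_\infty$ have this covariance with $n^{-1}$ replaced by $0$, and define

$$A_i=\omega_d(2\pi)^{-d/2}\,\mathbb E\big[|\det H_\infty|\,\mathbb I_{\{\operatorname{index}H_\infty=i\}}\big]>0,\qquad\mathbf A=(A_0,\dots,A_d).$$

For $m\ge1$, formula (2.3) gives $\mathbb E\,\mathcal C_i(T_L)\sim A_in^{d/2}$. This is the main theorem of [10] in these regimes.

### 2.4. Wiener chaos

We write $N[j]$ for the projection of a square integrable variable $N$ on the $j$-th Wiener chaos, and $N^{\ge Q}=\sum_{j\ge Q}N[j]$.

Let $J,J'$ be jointly Gaussian centered vectors, and let $\varrho$ be the largest correlation between a linear form in $J$ and a linear form in $J'$. If $Y$ and $Y'$ belong to the $j$-th chaoses of $J$ and $J'$ respectively, then

$$|\mathbb E[YY']|\le\varrho^j\|Y\|_2\|Y'\|_2.\tag{2.6}$$

Indeed, conditional expectation acts on the $j$-th chaos as the $j$-th tensor power of an orthogonal projection. This is a form of Arcones' inequality [2].

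We also use the multivariate fourth moment theorem [21, Theorems 5.2.7 and 6.2.3]. Consider finitely many sequences of multiple integrals $I_j(\varphi_j)$ of distinct orders $j\ge2$. If their variances converge and $\|\varphi_j\otimes_l\varphi_j\|\to0$ for $1\le l<j$, then they converge jointly in law to independent centered Gaussians.

## 3. Main results

**Definition 3.1.** The kernel $\kappa$ is *admissible* if $v>0$ and $\sum k^{2+\varepsilon}p_k<\infty$ for some $\varepsilon\in(0,1)$. For $m\ge1$, its *critical dimension* is

$$d_*=8\quad\text{if }m=1,\qquad\qquad d_*=4+4\,\frac{\log(1/\kappa'(q))}{\log m}\in(4,\infty]\quad\text{if }m>1.$$

**Remark 3.2.** Every kernel covered by the theorems of [10] is admissible. The condition $v>0$ is needed there to define the constants. A CRI equal to $\beta>2$ gives $\kappa''(1)-\kappa''(1-t)=O(t^\delta)$ with $\delta=\min(1,\beta-2)$. Hence $\sum_{k\ge2+1/t}k(k-1)p_k=O(t^\delta)$, and summing over dyadic blocks gives the moment condition for every $\varepsilon<\delta$.

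We need notation for the limits. If $m<1$, we shall see that $\pi_{\infty,k}=\lim_L\pi_{L,k}$ exists, and we put $X_\infty=\sum_{k\ge1}\sqrt{\pi_{\infty,k}}\,P_k$. If $m\ge1$ and $d_*<\infty$, we shall see that

$$h(s)=\lim_{L\to\infty}n^{d_*/4}\,\frac{\kappa_L'(s)}{\kappa_L'(1)},\qquad|s|<1,$$

exists. Let $D_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$, and let $G_\ell$ be the corresponding Gegenbauer polynomial with $G_\ell(1)=1$. Put $w(s)=(\omega_{d-1}/\omega_d)(1-s^2)^{d/2-1}$. For $d>d_*$, define

$$R=\frac12\sum_{\ell\ge1}\theta_\ell\,(\chi_\ell^2-D_\ell),\qquad\theta_\ell=\int_{-1}^1h(s)G_\ell'(s)(1-s^2)w(s)\,ds,\tag{3.1}$$

where the $\chi^2_\ell$ are independent chi-square variables with $D_\ell$ degrees of freedom.

The first theorem describes the counts of all indices jointly.

**Theorem 3.3.** *Let $\kappa$ be admissible, and put $\overline{\mathbf C}_L=\mathbf C(T_L)-\mathbb E\,\mathbf C(T_L)$. The following hold as $L\to\infty$.*

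*(i) If $m<1$, then $\mathbf C(T_L)\to\mathbf C(X_\infty)$ in $L^2$ under the coupling (2.1). Each $\mathcal C_i(X_\infty)$ has unbounded support, so $\operatorname{Var}\mathcal C_i(T_L)$ has a finite positive limit.*

*(ii) If $m\ge1$ and $d<d_*$, then*
$$n^{-d/4}\,\overline{\mathbf C}_L\ \Longrightarrow\ \mathcal N(0,\Sigma),$$
*where $\mathbf c^\top\Sigma\mathbf c>0$ whenever $\mathbf c^\top\mathbf A\ne0$. In particular, $\Sigma_{ii}>0$ for every $i$.*

*(iii) If $m\ge1$ and $d=d_*$, then*
$$(n^{d/2}\log n)^{-1/2}\,\overline{\mathbf C}_L\ \Longrightarrow\ \mathcal N(0,V_*\mathbf A\mathbf A^\top),$$
*where $V_*>0$ is given by (4.13). For $m=1$, it equals $2240$ if $\kappa$ is even and $1120$ otherwise.*

*(iv) If $m\ge1$ and $d>d_*$, then*
$$n^{-d/2+d_*/4}\,\overline{\mathbf C}_L\ \Longrightarrow\ -R\,\mathbf A.$$
*The series (3.1) converges in $L^2$ and $\mathbb ER^3>0$, so this limit is not Gaussian.*

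*In (ii)–(iv), the covariance matrices converge to that of the limit.*

For $m\ge1$ it follows that $\mathcal C_i(T_L)/\mathbb E\,\mathcal C_i(T_L)\to1$ in $L^2$. The variance of this ratio is $O(n^{-d/2}\log n+n^{-d_*/2})$, which is summable in $L$ if $m>1$ or $d\ge3$. In those cases the convergence is almost sure under every coupling of the depths.

The second theorem concerns thresholds. For $m\ge1$, let

$$\Theta_i(t)=\frac{\mathbb E\big[|\det\nabla^2F(0)|\,\mathbb I_{\{\operatorname{index}\nabla^2F(0)=i,\ F(0)\ge t\}}\big]}{\mathbb E\big[|\det\nabla^2F(0)|\,\mathbb I_{\{\operatorname{index}\nabla^2F(0)=i\}}\big]}.$$

This function is continuous and non-increasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$.

**Theorem 3.4.** *Let $\kappa$ be admissible and $u\in\mathbb R$. Under the coupling (2.1), the following limits hold in $L^2$:*

$$\begin{aligned}\mathcal C_i(T_L,u)&\to\mathcal C_i(X_\infty)\,\mathbb I_{\{P_0\ge u\}}&&\text{if }m<1,\\ n^{-d/2}\,\mathcal C_i(T_L,u)&\to A_i\,\mathbb I_{\{P_0\ge u\}}&&\text{if }m=1,\\ n^{-d/2}\,\mathcal C_i(T_L,u)&\to A_i\,\Theta_i\big(\sqrt\lambda\,(u-\sqrt q\,P_0)\big)&&\text{if }m>1.\end{aligned}$$

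**Remark 3.5.** The limit in Theorem 3.4 is deterministic exactly when $m>1$ and $\kappa(0)=0$. We do not study the next order of the thresholded count in that case. As in the theorems of [10], the ReLU activation is excluded, since it has $\kappa''(1)=\infty$.

## 4. Proofs

We first record estimates on the kernel and the local limit of the field. We then prove Theorem 3.3, using two technical lemmas established in Section 4.4. Theorem 3.4 is proved last.

### 4.1. Notations

Constants $C$ do not depend on $L$, and $L$ is always taken large. For $m\ge1$ we use the following notation.

- $g_L=\kappa_L'/m^L$.
- $a=d_*/2$ if $d_*<\infty$. Otherwise $a$ is any fixed number larger than $\max(2,d/2)$. In all cases $a>2$.
- $h_L=n^{a/2}g_L$.
- $b=m$ if $m>1$, and $b=2$ if $m=1$.
- $\iota=2$ if $\kappa$ is even or odd, and $\iota=1$ otherwise.
- For $x,y\in\mathbb S^d$, we put $s=\langle x,y\rangle$, $\tau=\sqrt{1-s^2}$ and $\rho(x,y)=(1+n\tau^2)^{-1/2}$.

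Polar coordinates give

$$\mathcal I(p):=n^d\iint_{(\mathbb S^d)^2}\rho^p\ \asymp\ \begin{cases}n^{d/2},&p>d,\\ n^{d/2}\log n,&p=d,\\ n^{d-p/2},&p<d.\end{cases}\tag{4.1}$$

### 4.2. Kernel estimates and local limits

The next proposition is proved in Appendix A. Related asymptotics for $\kappa_L$ appear in [4, 11].

**Proposition 4.1.** *Let $m\ge1$ and $M_L(s)=\max_{0\le j\le3}(1-s^2)^j|g_L^{(j)}(s)|$.*

*(a) For $|s|<1$, $M_L(s)\le C(1+n(1-s^2))^{-a/2}$.*

*(b) If $\iota=1$, then $M_L(s)\le Cn^{-a/2}$ for $-1<s\le0$.*

*(c) If $d_*<\infty$, then $h_L$ converges locally uniformly on the complex unit disc. Its limit $h$ is positive on $(0,1)$.*

*(d) Let $d_*<\infty$ and $\Gamma_{L,k}(t)=b^{-ka/2}h_L(1-tb^{-k})$. As $k\to\infty$ and $nb^{-k}\to\infty$, we have $\Gamma_{L,k}\to\Gamma$ and $\Gamma_{L,k}'\to\Gamma'$ pointwise on $(0,\infty)$, for a positive smooth function $\Gamma$. If $m=1$, then $\Gamma(t)=4/t^2$.*

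These bounds control the covariances of $J$. Move $x$ and $y$ along unit-speed geodesics, and differentiate $\kappa_L(\langle x,y\rangle)$ once or twice in each variable, $r$ times in total. Each term in Faà di Bruno's formula corresponds to a partition of the $r$ derivatives into $l$ blocks, and carries the factor $\kappa_L^{(l)}(s)$. A singleton block contributes at most $\tau$ in absolute value, and any other block at most $1$. There are at least $2l-r$ singletons, so the term is bounded by

$$m^L|g_L^{(l-1)}(s)|\,\tau^{2l-r}\le m^LM_L(s)\,\tau^{2-r}.$$

After polarization and normalization, we obtain

$$\|\operatorname{Cov}(U(x),U(y))\|\le CM_L,\quad\|\operatorname{Cov}(U(x),H(y))\|\le\frac{CM_L}{\sqrt n\,\tau},\quad\|\operatorname{Cov}(H(x),H(y))\|\le\frac{CM_L}{n\tau^2}.\tag{4.2}$$

Using Cauchy–Schwarz instead when $n\tau^2\le1$, we conclude that for all $x,y$

$$\|\operatorname{Cov}(J(x),J(y))\|\le C\rho^a,\qquad\|\operatorname{Cov}(H(x),H(y))\|\le C\rho^{a+2}.\tag{4.3}$$

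By (2.5), the covariance matrix of $J(x)$ is uniformly positive definite. The correlation $\varrho$ of (2.6) between $J(x)$ and $J(y)$ is therefore also at most $C\rho^a$.

For $z\in\mathbb S^d$, identify the tangent space at $z$ with $\mathbb R^d$. Put $F_{L,z}(\xi)=X_L(\exp_z(\xi/\sqrt n))$ if $m\ge1$, and $F_{L,z}(\xi)=X_L(\exp_z\xi)$ if $m<1$. The next proposition is proved in Appendix B, where we also check that all these fields have $C^2$ versions.

**Proposition 4.2.**

*(a) If $m<1$, the limits $\pi_{\infty,k}$ exist and infinitely many are positive. Moreover $X_L\to X_\infty$ in probability in $C^2(\mathbb S^d)$.*

*(b) If $m\ge1$, then $F_{L,z}\Rightarrow F$ in $C^2$ on every closed ball. For $z'\ne\pm z$, the pair $(F_{L,z},F_{L,z'})$ converges to two independent copies of $F$.*

*(c) In all regimes there is a ball $B=\{|\xi|<r_0\}$, with $0<r_0<1$, such that the squares of the numbers of critical points of $F_{L,z}$ in $B$ are uniformly integrable for large $L$.*

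Consider a Morse function with no critical point on $\partial B$. By the implicit function theorem, the number of critical points of each index in $B$ is constant on a $C^2$ neighbourhood of that function. The same holds for the number above a level that is not a critical value. By Section 2.3, our limit fields satisfy these conditions almost surely. Proposition 4.2 therefore implies:

$$\text{local counts converge jointly in law, and their moments of order at most two converge.}\tag{4.4}$$

For $m\ge1$, the rescaled spherical metric converges smoothly to the Euclidean one. Since the fields are Gaussian, we also have, in the orthonormalized coordinate frame:

$$\text{the covariances of }J(\exp_z(\cdot/\sqrt n))\text{ converge to those of }(\nabla F,\nabla^2F).\tag{4.5}$$

### 4.3. Proof of Theorem 3.3

**The low-disorder regime.** The fields $T_L$ and $X_L$ have the same critical points and indices, and $X_\infty$ is almost surely Morse. By Proposition 4.2(a), $\mathbf C(T_L)=\mathbf C(X_\infty)$ with probability tending to one. Covering the sphere by finitely many balls and using Proposition 4.2(c) gives convergence in $L^2$.

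To see that the support is unbounded, fix an integer $K$. Choose a parity shared by infinitely many $k$ with $\pi_{\infty,k}>0$. Take a smooth function supported in an open hemisphere with at least $K$ nondegenerate critical points of index $i$, and extend it with that parity. Approximate it in $C^2$ by a polynomial of the same parity that retains $K$ such points. Multiplying monomials by powers of $|x|^2$, we may make this polynomial homogeneous of a degree $k$ with $\pi_{\infty,k}>0$.

The law of $P_k$ has full support among homogeneous polynomials of degree $k$. The rest of $X_\infty$ is an independent centered Gaussian element of $C^2(\mathbb S^d)$, so it is arbitrarily small with positive probability. Hence $\mathbb P(\mathcal C_i(X_\infty)\ge K)>0$, which proves (i).

**The chaos expansion.** From now on $m\ge1$. By the Cramér–Wold device and polarization, it suffices to study $N=\mathbf c^\top\mathbf C(T_L)$ for a fixed $\mathbf c\in\mathbb R^{d+1}$. It is square integrable by Proposition 4.2(c).

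If $\kappa$ is odd, then $T_L$ is odd and $\mathcal C_i(T_L)=\mathcal C_{d-i}(T_L)$. In that case we replace $c_i$ by $(c_i+c_{d-i})/2$. This changes neither $N$ nor $\mathbf c^\top\mathbf A$, because $A_i=A_{d-i}$.

Let $f(H)=|\det H|\,c_{\operatorname{index}H}$, and let $f=\sum_jf_j$ be its chaos expansion for the law (2.5). With $\mathrm{He}_\beta$ denoting the multivariate Hermite polynomials, set

$$\Delta_l(U)=(2\pi)^{-d/2}\sum_{|\beta|=l}\frac{\mathrm{He}_\beta(0)\mathrm{He}_\beta(U)}{\beta!},\qquad\Phi_j(x)=\sum_{l=0}^j\Delta_l(U(x))\,f_{j-l}(H(x)).\tag{4.6}$$

These polynomials are invariant under orthogonal changes of frame. Their coefficients converge as $L\to\infty$, since (2.5) has a nondegenerate limit. We write $\Phi_j^\infty(\xi)$ for the limiting polynomial evaluated at $(\nabla F(\xi),\nabla^2F(\xi))$. By Lemma 4.3 below,

$$N[j]=n^{d/2}\int_{\mathbb S^d}\Phi_j(x)\,dx.$$

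The constant $\mu_L:=\Phi_0$ tends to $\mu:=\mathbf c^\top\mathbf A/\omega_d$. By invariance, $\Phi_1$ is a multiple of $\operatorname{tr}H$. A Laplacian integrates to zero, so $N[1]=0$. Finally,

$$\Phi_2=-\frac{\mu_L}2(|U|^2-d)+(2\pi)^{-d/2}f_2(H).\tag{4.7}$$

Write $N[j]=I_j(\varphi_j)$ for $j\ge2$, and expand $\Phi_j$ in Wick products of the coordinates of $J$. For $1\le l<j$, the squared norm of the $l$-th contraction is a finite sum of fourfold integrals. Each integrand contains $l$ covariances along each of two opposite edges of a four-cycle, and $j-l$ along each of the other two. By (4.3),

$$\|\varphi_j\otimes_l\varphi_j\|^2\le C_jn^{2d}\int_{(\mathbb S^d)^4}\big(\rho(x_1,x_2)\rho(x_2,x_3)\rho(x_3,x_4)\rho(x_4,x_1)\big)^a.$$

Lifted to $\mathrm{SO}(d+1)$, the integral is a constant times $\|\rho^a*\rho^a\|_2^2$. Young's inequality bounds this by $\|\rho^a\|_{4/3}^4$. Hence, by (4.1),

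$$\|\varphi_j\otimes_l\varphi_j\|^2\le C_jn^{-d}\,\mathcal I(4a/3)^3\le C_j\big(n^{d/2}\log^3n+n^{2d-2a}\big).\tag{4.8}$$

**The case $d<d_*$.** Here $d<2a$. For $j\ge2$ and fixed $z$,

$$n^{-d/2}\operatorname{Var}N[j]=\omega_d\,n^{d/2}\int_{\mathbb S^d}\mathbb E[\Phi_j(z)\Phi_j(y)]\,dy.$$

On the two hemispheres substitute $y=\pm\exp_z(\xi/\sqrt n)$. By (2.6), both integrands are dominated by the integrable function $C_j(1+|\xi|)^{-2a}$. By (4.5), the contribution of the hemisphere around $z$ converges to

$$V_j:=\omega_d\int_{\mathbb R^d}\mathbb E[\Phi^\infty_j(0)\Phi^\infty_j(\xi)]\,d\xi.$$

If $\iota=1$, the integrand on the other hemisphere tends to zero for each $\xi\neq0$, by (4.2) and Proposition 4.1(b).

If $\iota=2$, identify the tangent spaces at $y$ and $-y$ with $y^\perp$. Then $J(-y)=(-U(y),H(y))$ for even $\kappa$, and $J(-y)=(U(y),-H(y))$ for odd $\kappa$. The polynomial $\Phi_j$ is always even in $U$. For odd $\kappa$ it is also even in $H$, by our choice of $\mathbf c$. So the two hemispheres contribute equally.

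In all cases $n^{-d/2}\operatorname{Var}N[j]\to\iota V_j$. The bound (4.8) is $o(n^d)$, so every finite sum of the variables $n^{-d/4}N[j]$ is asymptotically Gaussian. Lemma 4.4(b) below makes the remaining chaoses negligible. Consequently $n^{-d/2}\operatorname{Var}N$ converges to the finite number $\iota\sum_{j\ge2}V_j$, and $n^{-d/4}(N-\mathbb EN)$ converges to a centered Gaussian with that variance. This limit of quadratic forms in $\mathbf c$ defines $\Sigma$.

It remains to show that $V_2>0$ if $\mu\ne0$. We use a spectral argument in the spirit of Gass [16]. By (2.2), $F$ has the spectral density

$$S(\eta)=\int(2\pi y)^{-d/2}e^{-|\eta|^2/(2y)}\,\nu(dy),$$

which is even, positive and lower semicontinuous. By (4.7) and Wick's formula,

$$\mathbb E[\Phi^\infty_2(0)\Phi^\infty_2(\xi)]=2\iint\Pi(\eta,\eta')^2\,e^{\mathrm i\langle\eta+\eta',\xi\rangle}S(\eta)S(\eta')\,d\eta\,d\eta'.$$

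Here $\Pi(\eta,\eta')$ is $\frac\mu2\langle\eta,\eta'\rangle$ plus a real polynomial that is homogeneous of degree two in each variable. Integrate against $e^{-\delta|\xi|^2/2}$ and let $\delta\downarrow0$. Fatou's lemma gives

$$V_2\ge2\omega_d(2\pi)^d\int\Pi(\eta,-\eta)^2S(\eta)^2\,d\eta.$$

The polynomial $\Pi(\eta,-\eta)$ has the nonzero quadratic part $-\mu|\eta|^2/2$. Hence $V_2>0$, and (ii) follows.

**Reduction to the Dirichlet energy for $d\ge d_*$.** Now $d\ge2a$. Put

$$\mathcal E_L=\frac1{\omega_d}\int_{\mathbb S^d}(|U(x)|^2-d)\,dx.$$

By (4.3), the Hessian term of (4.7) contributes a variable of variance $O(\mathcal I(2a+4))$. By Lemma 4.4(a), $\operatorname{Var}N^{\ge3}=O(\mathcal I(3a))$. Both are $o(\mathcal I(2a))$ by (4.1). Therefore

$$N-\mathbb EN=-\tfrac12\,\omega_d\mu_L\,n^{d/2}\,\mathcal E_L+o_{L^2}\big(\mathcal I(2a)^{1/2}\big).\tag{4.9}$$

For tangent vectors $e$ at $x$ and $e'$ at $y$,

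$$\mathbb E[\langle U(x),e\rangle\langle U(y),e'\rangle]=g_L(s)\langle e,e'\rangle+g_L'(s)\langle e,y\rangle\langle e',x\rangle.$$

In frames adapted to the geodesic from $x$ to $y$, this matrix is diagonal. It has $d-1$ entries equal to $g_L(s)$ and one equal to $sg_L(s)-(1-s^2)g_L'(s)$. Since $w$ is the density of $s$ for uniformly distributed points,

$$\operatorname{Var}(n^{a/2}\mathcal E_L)=2\int_{-1}^1\mathcal Q[h_L]\,w\,ds,\qquad\mathcal Q[g]:=(d-1)g^2+\big(sg-(1-s^2)g'\big)^2.\tag{4.10}$$

Proposition 4.1(a) gives

$$\mathcal Q[h_L](s)\le C\min\{n,(1-s^2)^{-1}\}^a.\tag{4.11}$$

**The case $d=d_*$.** Here $a=d/2$. Split $[0,1]$ into the shells $s=1-tb^{-k}$, with $1/b\le t\le1$ and $0\le k\le\log_bn$, and a remaining interval on which $1-s\le1/n$. By (4.11), each piece contributes $O(1)$ to the integral in (4.10), uniformly in $k$ and $L$. The $k$-th shell contributes exactly

$$\frac{\omega_{d-1}}{\omega_d}\int_{1/b}^1\Big[(d-1)\Gamma_{L,k}^2+\big(s\Gamma_{L,k}+(1+s)t\,\Gamma_{L,k}'\big)^2\Big]\big((1+s)t\big)^{d/2-1}dt.$$

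By Proposition 4.1(d) and bounded convergence, as $k$ and $\log_bn-k$ tend to infinity this converges to

$$I_*=\frac{\omega_{d-1}}{\omega_d}\int_{1/b}^1\big[(d-1)\Gamma^2+(\Gamma+2t\Gamma')^2\big](2t)^{d/2-1}dt>0.\tag{4.12}$$

Thus the integral over $[0,1]$ is asymptotic to $I_*\log_bn$. The integral over $[-1,0]$ is equal to it if $\iota=2$, and is bounded if $\iota=1$ by Proposition 4.1(b). Now (4.9) yields

$$\frac{\operatorname{Var}N}{n^{d/2}\log n}\to V_*\,(\mathbf c^\top\mathbf A)^2,\qquad V_*=\frac{\iota I_*}{2\log b}.\tag{4.13}$$

Only $N[2]$ contributes at this scale. The bound (4.8) is $O(n^d)=o((n^{d/2}\log n)^2)$, so the limit is Gaussian.

If $m=1$, then $d=8$, $\Gamma(t)=4/t^2$ and $\omega_7/\omega_8=35/32$. The integrand in (4.12) is $2048/t$, so $V_*=1120\,\iota$. An admissible kernel with $m=1$ has $p_0>0$ and cannot be odd. This proves (iii).

**The case $d>d_*$.** Now $(1-s^2)^{-a}w(s)$ is integrable. By Proposition 4.1(c), (4.11) and dominated convergence,

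$$\int\mathcal Q[h_L-h]\,w\,ds\to0.\tag{4.14}$$

Expanding $T_L$ in spherical harmonics shows that $n^{a/2}\mathcal E_L$ has the law of $\sum_{\ell\ge1}\theta_{\ell,L}(\chi_\ell^2-D_\ell)$, where

$$0\le\theta_{\ell,L}=\frac{n^{a/2}}{m^L}\,\ell(\ell+d-1)\int\kappa_LG_\ell\,w\,ds=\int h_LG_\ell'\,(1-s^2)\,w\,ds.$$

The last equality uses the Gegenbauer equation $((1-s^2)wG_\ell')'=-\ell(\ell+d-1)wG_\ell$. Dominated convergence gives $\theta_{\ell,L}\to\theta_\ell$.

Consider the covariance operators of $n^{a/4}U$ on vector fields that are square integrable for the uniform probability measure. For every $L$, their ranges lie in the closed span of the gradients of spherical harmonics, and these gradients are eigenvectors with eigenvalues $\theta_{\ell,L}$. Computing the Hilbert–Schmidt norm of a difference from its eigenvalues and from its kernel gives

$$\sum_\ell D_\ell(\theta_{\ell,L}-\theta_{\ell,L'})^2=\int\mathcal Q[h_L-h_{L'}]\,w\,ds.$$

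By (4.14), it follows that $\sum D_\ell(\theta_{\ell,L}-\theta_\ell)^2\to0$ and $\sum D_\ell\theta_\ell^2=\int\mathcal Q[h]\,w\,ds\in(0,\infty)$. Hence $n^{a/2}\mathcal E_L\Rightarrow2R$, with convergence of variances. Moreover $\mathbb ER^3=\sum D_\ell\theta_\ell^3>0$. Together with (4.9), this proves (iv). ∎

### 4.4. Technical lemmas

For a set $O\subset\mathbb S^d$, let $N(O)$ count the critical points of $T_L$ in $O$ with the weights $c_i$. Define $N_F(B)$ similarly for $F$ and the ball $B$ of Proposition 4.2(c).

**Lemma 4.3.** *For Borel sets $O$,*

$$N(O)[j]=n^{d/2}\int_O\Phi_j(x)\,dx,\qquad N_F(B)[j]=\int_B\Phi_j^\infty(\xi)\,d\xi.$$

*Moreover $\|\Phi_j(x)\|_2^2\le C(j+1)^d$, with $C$ independent of $j$ and $L$.*

*Proof.* Both counts are square integrable by Proposition 4.2. If $P(U,H)$ lies in the $j$-th chaos of $J(x)$, then

$$\mathbb E[\Phi_j(x)P(U,H)]=(2\pi)^{-d/2}\,\mathbb E[f(H)P(0,H)].$$

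Indeed, this is immediate from (4.6) when $P$ is $\mathrm{He}_\beta(U)$ times an element of the chaos of order $j-|\beta|$ of $H$, and such products span the space.

Let $Y$ be a polynomial in finitely many of the underlying Gaussian variables that belongs to the $j$-th chaos. Then $\mathbb E[Y\mid J(x)]=P_x(J(x))$ lies in the $j$-th chaos of $J(x)$. Apply (2.3) to the positive and negative parts of $Y$, multiplied by the indicator of the open set of invertible matrices of index $i$. Summing over $i$ with the weights $c_i$ gives

$$\mathbb E[N(O)Y]=n^{d/2}\int_O(2\pi)^{-d/2}\,\mathbb E[f(H)P_x(0,H)]\,dx=n^{d/2}\int_O\mathbb E[\Phi_j(x)Y]\,dx.$$

Such $Y$ are dense in the $j$-th chaos, which proves the first formula. The argument for $F$ is identical.

Finally, $\mathrm{He}_\beta(0)^2\le\beta!$, so $\|\Delta_l\|_2^2\le(l+1)^d$. By orthogonality, $\|\Phi_j\|_2^2\le(j+1)^d\,\mathbb Ef(H)^2$. ∎

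The bound in Lemma 4.3 is not summable in $j$. To control the high chaoses, we average over small balls and compare with the field $F$.

**Lemma 4.4.** *(a) $\operatorname{Var}N^{\ge3}\le C\,\mathcal I(3a)$.*

*(b) $\lim_{Q\to\infty}\limsup_{L\to\infty}n^{-d/2}\operatorname{Var}N^{\ge Q}=0$.*

*Proof.* Let $B_z$ be the geodesic ball of radius $r_0/\sqrt n$ around $z$. Its volume $|B_z|$ does not depend on $z$ and is asymptotic to $|B|n^{-d/2}$. By Fubini's theorem,

$$N=\frac1{|B_z|}\int_{\mathbb S^d}N(B_z)\,dz,\tag{4.15}$$

and the same identity holds after projecting on the chaoses of order at least $Q$. Put

$$e_{L,Q}=\|N(B_z)^{\ge Q}\|_2^2=\mathbb EN(B_z)^2-\sum_{j<Q}\|N(B_z)[j]\|_2^2,$$

which does not depend on $z$ by isotropy. The first term converges to $\mathbb EN_F(B)^2$ by (4.4). Each term of the sum converges to $\|N_F(B)[j]\|_2^2$ by Lemma 4.3, (4.5) and bounded convergence. Hence $e_{L,Q}\le C$ and

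$$\lim_{Q\to\infty}\lim_{L\to\infty}e_{L,Q}=\lim_{Q\to\infty}\|N_F(B)^{\ge Q}\|_2^2=0.\tag{4.16}$$

Fix $Q_0\ge1$. For $Q\ge Q_0$, let $K_Q(z,z')$ be the covariance of $N(B_z)^{\ge Q}$ and $N(B_{z'})^{\ge Q}$. Cauchy–Schwarz gives $|K_Q|\le e_{L,Q}$.

The function $\tau$ is $1$-Lipschitz in each variable, so $\rho(x,y)\le C\rho(z,z')$ for $x\in B_z$ and $y\in B_{z'}$. Lemma 4.3 and (2.6) then give

$$|K_Q(z,z')|\le C\sum_{j\ge Q_0}(j+1)^d\big(C_1\rho(z,z')^a\big)^j.$$

If $C_1\rho^a\le1/2$, this is at most $C_{Q_0}\rho^{aQ_0}$. Otherwise $\rho$ is bounded below, and the same bound follows from $|K_Q|\le C$. By (4.15),

$$\operatorname{Var}N^{\ge Q}\le C_{Q_0}\,n^d\iint\min\{e_{L,Q},\rho^{aQ_0}\}.$$

Taking $Q=Q_0=3$ proves (a). For (b), choose $Q_0$ with $aQ_0>2d$ and bound the minimum by the geometric mean. Then (4.1) gives $\operatorname{Var}N^{\ge Q}\le C\sqrt{e_{L,Q}}\,n^{d/2}$, and (4.16) completes the proof. ∎

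### 4.5. Proof of Theorem 3.4

If $m<1$, then $\kappa_L(0)\to1$ and $m^L/n\to0$. By (2.1) and Proposition 4.2(a), $T_L\to P_0$ uniformly in probability. Thus $\mathcal C_i(T_L,u)=\mathcal C_i(X_\infty)\mathbb I_{\{P_0\ge u\}}$ with probability tending to one. The squares are uniformly integrable by Theorem 3.3(i), so the convergence holds in $L^2$.

Let $m\ge1$ and fix $t\in[-\infty,\infty)$. Let $Y_z$ count the critical points of $X_L$ in $B_z$ that have index $i$ and value at least $t$. The gradient $\nabla F(0)$ is independent of $(F(0),\nabla^2F(0))$, so (4.4) and (2.3) give

$$\mathbb EY_z\to|B|\,A_i\,\Theta_i(t)/\omega_d.$$

By Proposition 4.2, $\operatorname{Cov}(Y_z,Y_{z'})$ is uniformly bounded and tends to zero whenever $z'\ne\pm z$. Averaging as in (4.15) and using bounded convergence, we obtain

$$n^{-d/2}\,\mathcal C_i(X_L,t)\to A_i\Theta_i(t)\quad\text{in }L^2.$$

Both sides are non-increasing in $t$, and $\Theta_i$ is continuous. Comparing them on a finite grid along which $\Theta_i$ has small increments gives

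$$\sup_t\big|n^{-d/2}\,\mathcal C_i(X_L,t)-A_i\Theta_i(t)\big|\to0\quad\text{in }L^2.$$

By (2.1), $\mathcal C_i(T_L,u)=\mathcal C_i(X_L,t_L)$ with $t_L=\sqrt{n/m^L}\,\big(u-\sqrt{\kappa_L(0)}\,P_0\big)$. If $m>1$, then $t_L\to\sqrt\lambda\,(u-\sqrt q\,P_0)$. If $m=1$, then $t_L\to-\infty$ on $\{P_0>u\}$ and $t_L\to+\infty$ on $\{P_0<u\}$. Since $\Theta_i$ is bounded and continuous on $[-\infty,\infty]$, the theorem follows. ∎

## 5. Examples

**Gaussian activations.** The simulations in [10] use $\sigma(x)=e^{-tx^2/2}$ with $t=1$, $t=1+\sqrt2$ and $t=9$. Without bias, a Gaussian integral gives

$$\kappa(s)=\big(1+m(1-s^2)\big)^{-1/2},\qquad m=\frac{t^2}{1+2t}.$$

If $m>1$, then $q=m^{-1/2}$ and $\kappa'(q)=1/m$. Thus $d_*=8$ for every $t\ge1+\sqrt2$.

In the sparse case $t=1+\sqrt2$, we have $n=4L$ and

$$1-\kappa_L(s)^2=\frac{1-s^2}{1+L(1-s^2)},\qquad h(s)=\frac{16s}{(1-s^2)^2}.$$

This makes the law (3.1) explicit for $d\ge9$. For $d=8$, we obtain $\operatorname{Var}\mathcal C_i(T_L)\sim2240\,A_i^2\,(4L)^4\log L$.

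**Polynomial activations.** Let $k\ge2$ and $0<p<1$. Without bias, the activation $\sqrt p\,x+\sqrt{(1-p)/k!}\,\mathrm{He}_k(x)$ has kernel $ps+(1-p)s^k$. Here $q=0$ and

$$d_*=4+\frac{4\log(1/p)}{\log(1+(k-1)(1-p))}.$$

As $p$ and $k$ vary, $d_*$ takes every value in $(4,\infty)$. Cases (ii), (iii) and (iv) of Theorem 3.3 therefore all occur in every dimension $d\ge5$. For $d\le4$ and $m\ge1$, only case (ii) occurs.

## Appendix A. Proof of Proposition 4.1

The chain rule gives

$$g_L(s)=\prod_{j=0}^{L-1}\frac{\kappa'(\kappa_j(s))}m=g_k(s)\,g_{L-k}(\kappa_k(s)),\qquad0\le k\le L.\tag{A.1}$$

Each $g_L$ is a probability generating function. In each regime we first prove

$$g_L(s)\le C(1+n(1-s))^{-a/2},\qquad0\le s<1,\tag{A.2}$$

together with the pointwise convergence of $h_L$ and $\Gamma_{L,k}$. Write $t_j=1-\kappa_j(s)$, so that $t_0=1-s$.

### A.1. The sparse regime

Here $a=4$. Since $1-s^k\le(kt_0)^\varepsilon$, admissibility gives $0\le v-\kappa''(s)\le Ct_0^\varepsilon$. Integrating,

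$$\kappa'(s)=1-vt_0+O(t_0^{1+\varepsilon}),\qquad t_1/t_0=1-vt_0/2+O(t_0^{1+\varepsilon}).$$

Convexity gives $t_1/t_0\ge1-p_0>0$. Hence, uniformly on $[0,1)$,

$$\frac1{t_1}-\frac1{t_0}=\frac v2+O(t_0^\varepsilon),\qquad\kappa'(s)=\Big(\frac{t_1}{t_0}\Big)^2(1+e(s)),\qquad|e(s)|\le Ct_0^{1+\varepsilon}.$$

The function $1/t_1-1/t_0$ is continuous and positive on $[0,1)$, with a positive limit at $1$. It is therefore at least some $\delta>0$. Iterating gives $1/t_j\ge1/t_0+\delta j$, and then, uniformly in $s$,

$$\frac1{t_L}=\frac1{t_0}+\frac n2+o(n),\qquad\sum_{j\ge0}t_j^{1+\varepsilon}\le Ct_0^\varepsilon.$$

By (A.1),

$$g_L(s)=\Big(\frac{t_L}{t_0}\Big)^2\prod_{j<L}\big(1+e(\kappa_j(s))\big).$$

The product is $1+O(t_0^\varepsilon)$ uniformly in $L$, and it has a positive limit for each $s\in(0,1)$. Since $t_L/t_0\le(1+\delta Lt_0)^{-1}$, we obtain (A.2). Also $nt_L\to2$ whenever $nt_0\to\infty$. Thus $h_L$ has a positive limit on $(0,1)$, and $\Gamma_{L,k}(t)\to4/t^2$.

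### A.2. The high-disorder regime

Suppose first that $\kappa'(q)>0$, so that $\kappa'(q)/m=m^{-a/2}$. For $s\in(0,1)$, the iterates $\kappa_j(s)$ approach $q$ geometrically, and $\kappa'$ is Lipschitz. Hence

$$m^{La/2}g_L(s)=\prod_{j<L}\frac{\kappa'(\kappa_j(s))}{\kappa'(q)}$$

has a finite positive limit, and so does $h_L(s)$. If $\kappa'(q)=0$, the factors in (A.1) tend to zero. In both cases, for a fixed $s_0\in(q,1)$, we have $g_L(s_0)\le Cm^{-La/2}$.

For $s\in[0,1)$, let $j_*$ be the first $j$ with $\kappa_j(s)\le s_0$. For $j<j_*$, convexity and Taylor's formula give

$$\frac{t_{j+1}}{t_j}\ge\frac{1-\kappa(s_0)}{1-s_0}>1,\qquad\frac{t_{j+1}}{t_j}\ge m-\frac{vt_j}2.$$

The first inequality shows that $\sum_{j<j_*}t_j\le C$. The two together show that $t_{j+1}/t_j\ge me^{-Ct_j}$. Since $t_{j_*}\le1$, it follows that $m^{j_*}t_0\le C$.

If $L\ge j_*$, then (A.1) gives $g_L(s)\le g_{L-j_*}(s_0)\le C(m^Lt_0)^{-a/2}$. If $L<j_*$, then $m^Lt_0\le C$. Together with $g_L\le1$, these bounds prove (A.2).

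Now let $d_*<\infty$ and $\psi(t)=\mathbb Ee^{-tW}$. The convergence of $Z_k/m^k$ gives, for $t>0$,

$$\kappa_k(1-tm^{-k})\to\psi(t)\in(0,1),\qquad g_k(1-tm^{-k})\to-\psi'(t)>0.$$

The functions $h_L$ are convex on $(0,1)$, so they converge locally uniformly there. Also $n_L/n_{L-k}\sim m^k$ as $L-k\to\infty$. By (A.1),

$$\Gamma_{L,k}(t)\to\Gamma(t):=-\psi'(t)\,h(\psi(t))>0.$$

### A.3. Derivatives and antipodal points

For complex $|z|<1$ we have $|g_L(z)|\le g_L(|z|)$. Cauchy's estimate on the circle of radius $(1-|s|)/2$ around $s$, combined with (A.2), proves (a).

By (A.2), the functions $h_L$ are locally uniformly bounded on the disc, so Vitali's theorem gives (c). In particular $\Gamma$ is smooth. On each bounded interval of $(0,\infty)$ the functions $\Gamma_{L,k}$ are eventually convex. Their pointwise convergence therefore implies that of their derivatives, which proves (d).

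If $\iota=1$, then $|\kappa(-1)|<1$. Hence $|\kappa(z)|\le s_1$ for some $s_1<1$ and all $z$ in the disc near $-1$. For such $z$, (A.1) and (A.2) give

$$|g_L(z)|\le g_{L-1}(s_1)\le Cn^{-a/2}.$$

The same Cauchy estimate proves (b) near $-1$. On the rest of $(-1,0]$, (b) follows from (a). ∎

## Appendix B. Proof of Proposition 4.2

### B.1. Moments and regularity

Put $p=2+\varepsilon$. We claim that in all three regimes

$$\mathbb EZ_L^p\le Cm^Ln^{1+\varepsilon}.\tag{B.1}$$

Let $S_k$ be a sum of $k$ independent copies of $Z_1$. For $x\ge0$ and real $y$,

$$|x+y|^p\le x^p+px^{p-1}y+C(x^{p-2}y^2+|y|^p).$$

Take $x=mk$ and $y=S_k-mk$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|y|^p\le Ck^{p/2}$, so $\mathbb ES_k^p\le(mk)^p+Ck^{1+\varepsilon}$.

The size-biased law of $Z_L$ has mean $1+n_L$. Jensen's inequality therefore gives $\mathbb EZ_L^{1+\varepsilon}\le m^L(1+n_L)^\varepsilon$. Thus $u_L=m^{-L}\mathbb EZ_L^p$ satisfies

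$$u_{L+1}\le m^{1+\varepsilon}u_L+C(1+n_L)^\varepsilon.$$

It follows that $u_L$ is $O(1)$, $O(L^{1+\varepsilon})$ or $O(m^{L(1+\varepsilon)})$ in the three regimes. This proves (B.1).

Next, for $r\ge1$, $k\ge1$, $|\beta|\le3$ and $\xi$ in a fixed ball,

$$\mathbb E\big|\partial_\xi^\beta P_k(\exp_z(\xi/\sqrt r))\big|^2\le C(k/r)^{|\beta|}.$$

To see this, apply Faà di Bruno's formula to $\langle\exp_z\xi,\exp_z\xi'\rangle^k$. First derivatives of the scalar product vanish on the diagonal, so only partitions of the $2|\beta|$ derivatives into at most $|\beta|$ blocks contribute.

Let $Y(\xi)=\sum_{k\ge1}\gamma_kP_k(\exp_z(\xi/\sqrt r))$. For $|\beta|\le2$, independence gives

$$\begin{aligned}\mathbb E|\partial^\beta Y(\xi)-\partial^\beta Y(\xi')|^2&\le C\sum_k\gamma_k^2\Big(\frac kr\Big)^{|\beta|}\min\Big\{1,\frac kr|\xi-\xi'|^2\Big\}\\&\le C|\xi-\xi'|^{2\varepsilon}\sum_k\gamma_k^2\Big(\frac kr\Big)^{|\beta|+\varepsilon}.\end{aligned}\tag{B.2}$$

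By Gaussian moment bounds and Kolmogorov's criterion, $Y$ has a $C^2$ version when $\sum\gamma_k^2(1+(k/r)^{2+\varepsilon})$ is finite. A family of such fields is tight in $C^2$ when these sums are bounded.

### B.2. Convergence of the fields

Let $m<1$. Formula (A.1) remains valid and shows that $g_L(s)=n^{-1}\sum_kk\,\pi_{L,k}s^{k-1}$ is non-increasing in $L$ on $[0,1]$. Its coefficients therefore converge, and so does each $\pi_{L,k}$.

By (B.1), $\sum_kk^{2+\varepsilon}\pi_{L,k}\le C$. No mass is lost in the limit, so $g_\infty=\lim g_L$ is a probability generating function. The identity $g_\infty=g_k\cdot(g_\infty\circ\kappa_k)$ shows that it is not a polynomial, because $g_k$ has degree at least $2^k-1$ and all coefficients are nonnegative.

By (B.2) with $r=1$, the fields $X_L-X_\infty$ are tight in $C^2(\mathbb S^d)$. Their pointwise variance $\sum_k(\sqrt{\pi_{L,k}}-\sqrt{\pi_{\infty,k}})^2$ tends to zero. This proves (a).

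Let $m\ge1$. By Section 2.2 and (B.1), $\int(1+y^{2+\varepsilon})\,\nu_L(dy)\le C$. Hence (B.2) with $r=n$ gives tightness. Moreover,

$$\mathbb E[F_{L,z}(\xi)F_{L,z}(\xi')]=\int\big\langle\exp_z(\xi/\sqrt n),\exp_z(\xi'/\sqrt n)\big\rangle^{ny}\,\nu_L(dy)\to\int e^{-y|\xi-\xi'|^2/2}\,\nu(dy).$$

For $z'\ne\pm z$, the cross-covariances have the form $n\int_0^sg_L$, with $s$ in a compact subset of $(-1,1)$. They are $O(n^{1-a/2})$ by Proposition 4.1(a), and so tend to zero. This proves (b).

### B.3. Uniform integrability

We use the standard divided-difference bound for the two-point Kac–Rice density (cf. [15, 6]), keeping it uniform in $L$. Write $F_L=F_{L,z}$, and let $F_\infty$ be its limit in law. In every regime $(\nabla F_\infty(0),\nabla^2F_\infty(0))$ is nondegenerate by (2.5). The covariances of derivatives of order at most two converge uniformly on the closed unit ball, since the fields are Gaussian and converge in law in $C^2$.

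For $\xi\ne\xi'$, put $e=(\xi'-\xi)/|\xi'-\xi|$ and

$$\mathcal D_L=\frac{\nabla F_L(\xi')-\nabla F_L(\xi)}{|\xi'-\xi|}=\int_0^1\nabla^2F_L(\xi+t(\xi'-\xi))\,e\,dt.$$

The vectors $(\nabla F_\infty(0),\nabla^2F_\infty(0)e)$ are nondegenerate, uniformly over unit vectors $e$. By continuity we can choose $r_0$ so that the covariance of $(\nabla F_L(\xi),\mathcal D_L)$ is uniformly positive definite for distinct $\xi,\xi'\in B$ and large $L$. Hence

$$p_{\nabla F_L(\xi),\nabla F_L(\xi')}(0,0)\le C|\xi-\xi'|^{-d}.$$

When both gradients vanish we have $\mathcal D_L=0$, and therefore

$$|\det\nabla^2F_L(\xi)|\le|\nabla^2F_L(\xi)e-\mathcal D_L|\;\|\nabla^2F_L(\xi)\|^{d-1}.$$

The same holds at $\xi'$. By (B.2), $\mathbb E|\nabla^2F_L(\xi)e-\mathcal D_L|^2\le C|\xi-\xi'|^{2\varepsilon}$. Conditioning on the vanishing of the gradients keeps all Gaussian variables centered and does not increase their variances. By Hölder's inequality, the integrand of (2.4) is at most

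$$C|\xi-\xi'|^{2\varepsilon-d},$$

which is integrable on $B^2$. Off the diagonal the integrand converges to that of $F_\infty$, since it depends continuously on the covariances.

By dominated convergence in (2.3) and (2.4), the second moment of the number of critical points of $F_L$ in $B$ converges to that of $F_\infty$, which is finite. These counts also converge in law, because $F_\infty$ is almost surely Morse with no critical point on $\partial B$. Convergence in law together with convergence of second moments implies that the squares are uniformly integrable. This proves (c). ∎
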